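\documentclass{article}

\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\usepackage{hyperref}

\begin{document}

\title{\bf Convergence of finite horizon regions of attraction from data using Gr\"onwall's inequality and density points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the Finite Horizon Region of Attraction (FH-RoA) of a Lipschitz system known through exact samples and a bound on its Lipschitz constant. For compact basic semi-algebraic admissible and target sets, Khattabi, Tacchi-B\'enard and Olaru showed that the worst-case FH-RoA of suitable datasets converges in volume to the true one. A short proof of their theorem is given, which needs no optimisation problem, certificate or duality theorem. It rests on Gr\"onwall's inequality and Lebesgue's density theorem, and applies whenever the samples become dense in the admissible set.
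\end{abstract}

\section{Introduction}

A guarantee drawn from finitely many samples of a vector field has to hold for every motion that the samples leave possible. Such a guarantee is safe by construction, and the natural question is whether its conservatism disappears as data accumulate. We consider this question for the Finite Horizon Region of Attraction (FH-RoA), the set of initial states that reach a target at a prescribed time without violating the state constraints.

Convex optimisation has been the main tool in this area. For known polynomial dynamics, Sum of Squares programming yields converging outer approximations of the FH-RoA in~\cite{HK}, and inner ones in~\cite{KHJ}. For unknown Lipschitz dynamics, piecewise affine Lyapunov functions are computed from samples in~\cite{TLJ,KTGO}. The two settings meet in the work of Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO}. Their Theorem~1 states that, for exact samples, a valid Lipschitz bound and compact basic semi-algebraic sets, the worst-case FH-RoA of suitable datasets converges in volume to the true one. Its proof, the only earlier one we know of, perturbs a nearly optimal certificate taken from~\cite{KHJ}. The existence of this certificate depends on occupation measures, a superposition principle and strong duality in infinite dimension.

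Other works deal directly with trajectories. Differential inclusions are built from samples and Lipschitz bounds in~\cite{DVGPT}, and perturbation bounds for reachable sets are classical; see for instance~\cite[Lemma~13]{LBP}. The set swept by a flow is shown to have a boundary of volume zero in~\cite{DMR} under a cone condition, and by Boarotto, Caravenna, Rossi and Vittone~\cite{BCRV} under a condition on density points.

This paper proves the theorem of~\cite{KTO}, under its original assumptions, by the second route. Gr\"onwall's inequality shows that dense enough data certify every initial state whose trajectory satisfies the constraints with a positive margin. Lebesgue's density theorem then shows that almost every state of the FH-RoA has such a margin. The second step follows the idea of~\cite[proof of Theorem~1]{BCRV}: transport density points along the flow, after discarding the trajectories through an exceptional part of the boundary. We give this argument in full, and use no result of~\cite{KTO,KHJ,BCRV} without proof.

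Section~\ref{sec:data} sets up the problem and shows on a scalar example why the shape of the constraints matters. Section~\ref{sec:framework} proves two lemmas and states the theorem. Appendix~\ref{app:density} lists the standard facts on volume that we use, and Appendix~\ref{app:proof} derives the theorem from the lemmas.

\medskip
\noindent{\bf Notation:} $B(x,r)$ is the open ball of centre $x$ and radius $r$ for the Euclidean norm $\|\cdot\|$. A set $A\subset\R^n$ has boundary $\partial A$, complement $A^c\triangleq\R^n\setminus A$ and Lebesgue outer measure $\vol(A)$. It is \emph{null} if $\vol(A)=0$. A point $x$ is a \emph{density point} of $A$ if $\vol(B(x,r)\setminus A)=o(r^n)$ as $r\to0$. We write $[N]\triangleq\{1,\ldots,N\}$.

\section{Data-based region of attraction}\label{sec:data}

\subsection{Problem statement}

The setting is that of~\cite{KTO}. We are given a horizon $T>0$, an admissible set $X\subset\R^n$, a target $X_T\subset X$ and a system $\dot x=f(x)$.

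\begin{assumption}\label{asm:data}
The field $f:\R^n\to\R^n$ is $M$-Lipschitz for a known $M>0$. A dataset is a finite family of exact samples $D=\{(x_i,f(x_i))\}_{i\in[N]}$.
\end{assumption}

\begin{assumption}\label{asm:sets}
The sets $X=\{g_X\geq0\}$ and $X_T=\{g_T\geq0\}$ are compact, where $g_X$ and $g_T$ are finite vectors of real polynomials and the inequalities apply to each entry.
\end{assumption}

Under Assumption~\ref{asm:data}, the flow $\phi_t$ of $f$ exists for all $t\in\R$, and $(t,x)\mapsto\phi_t(x)$ is locally Lipschitz. Both $\phi_t$ and its inverse $\phi_{-t}$ are $e^{M|t|}$-Lipschitz. The FH-RoA is the compact set
\begin{equation}
X_0(f)\triangleq\{x_0\in X\mid \phi_t(x_0)\in X\ \ \forall t\in[0,T],\quad \phi_T(x_0)\in X_T\}.
\end{equation}

\subsection{Worst-case region of attraction}

The velocities at $x$ that a dataset $D$ does not rule out form the set
\begin{equation}
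F_D(x)\triangleq\{y\in\R^n\mid \|y-f(x_i)\|\leq M\|x-x_i\|\ \ \forall i\in[N]\},
\end{equation}
which contains $f(x)$. A \emph{$D$-trajectory} is a Lipschitz curve $x:[0,T]\to\R^n$ with $\dot x(t)\in F_D(x(t))$. It makes no difference below whether this is required for every $t$ or for almost every $t$. The worst-case FH-RoA is
\begin{equation}
X_0^\star(D)\triangleq\left\{x_0\in X\;\middle|\;
\begin{array}{l}
\text{every $D$-trajectory with $x(0)=x_0$ satisfies}\\
x(t)\in X\ \ \forall t\in[0,T]\quad\text{and}\quad x(T)\in X_T
\end{array}\right\}.
\end{equation}
The quality of a dataset will be measured by its fill distance
\[
h(D)\triangleq\max_{x\in X}\,\min_{i\in[N]}\|x-x_i\|.
\]
We take $X$ non-empty, since otherwise there is nothing to prove.

\subsection{Illustration on a toy example}

Let $n=1$, $f=0$ and $M=T=1$. Then $F_D(x)=[-d(x),d(x)]$, where $d(x)$ is the distance from $x$ to the sample points. Dropping Assumption~\ref{asm:sets}, let $X=X_T$ be a Cantor set of positive length, so that $X_0(f)=X$. Unless it starts at a sample point, a solution of $\dot x=d(x)$ sweeps an interval and therefore leaves $X$. Thus $X_0^\star(D)$ is finite for every $D$, and convergence in volume fails. A proof must therefore combine an estimate on trajectories with some property of the boundaries.

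\section{The trajectory framework}\label{sec:framework}

\subsection{Comparison with the true flow}

\begin{lemma}\label{lem:tube}
Under Assumption~\ref{asm:data}, let $x(\cdot)$ be a $D$-trajectory starting at $x_0$. Suppose that, for each $t\in[0,T]$, at least one of $x(t)$ and $\phi_t(x_0)$ lies in the compact set $X$. Then
\[
\|x(t)-\phi_t(x_0)\|\leq C\,h(D)\quad\forall t\in[0,T],\qquad C\triangleq2(e^{MT}-1).
\]
\end{lemma}

\begin{proof}
Put $h=h(D)$ and $\delta(t)=\|x(t)-\phi_t(x_0)\|$. At each time, some sample point $x_i$ is within $h$ of one of the two points, hence within $\delta(t)+h$ of the other. Comparing both velocities with $f(x_i)$ gives, for almost every $t$,
\[
\|\dot x(t)-f(\phi_t(x_0))\|\leq M\|x(t)-x_i\|+M\|\phi_t(x_0)-x_i\|\leq M(\delta(t)+2h).
\]
Thus $\delta(t)\leq M\int_0^t(\delta(s)+2h)\,ds$, and Gr\"onwall's inequality yields $\delta(t)+2h\leq2he^{Mt}$.
\end{proof}

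\subsection{Density points on the boundary}

Call \emph{cusp} of a closed set $K$ a point of $\partial K$ that is a density point of $K$. A convex set has no cusp, because it has a supporting hyperplane at each boundary point. The next lemma is therefore needed only for non-convex sets such as $\{(u,s)\in\R^2\mid u^2+s^2\leq1,\ s^2\geq u^3\}$, which has a cusp at the origin. The labels (A1)--(A4) refer to Appendix~\ref{app:density}.

\begin{lemma}\label{lem:cusp}
Under Assumptions~\ref{asm:data} and~\ref{asm:sets}, let $K$ be $X$ or $X_T$. The set of $x_0\in\R^n$ such that $\phi_t(x_0)$ is a cusp of $K$ for some $t\in[0,T]$ is null.
\end{lemma}

\begin{proof}
Let $g$ be the product of the non-zero polynomials defining $K$, so that $\partial K\subset\{g=0\}$. We first cover this zero set by graphs, using a standard device (cf.~\cite{Mit}). At a zero $z$ of $g$, take a partial derivative of $g$ of lowest order that does not vanish at $z$. It has the form $\partial_jp$, where $p$ is $g$ or one of its derivatives and $p(z)=0$. Hence finitely many sets $\{p=0,\ \partial_jp\neq0\}$ cover $\partial K$. By the analytic implicit function theorem, each is a countable union of analytic graphs over open balls of $\R^{n-1}$. It suffices to treat the cusps on one graph, which we write as $\{(u,\gamma(u))\mid u\in Q\}$ after reordering the coordinates.

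The shear $\psi(u,s)\triangleq(u,\gamma(u)+s)$ is a diffeomorphism of $Q\times\R$, and $g\circ\psi$ is a non-zero polynomial in $s$ with coefficients analytic in $u$. Factoring out the largest possible power of $s$ gives
\[
g(\psi(u,s))=s^k\,a(u,s),\qquad a(\cdot,0)\not\equiv0.
\]
By (A4), $E\triangleq\{u\in Q\mid a(u,0)=0\}$ is null in $\R^{n-1}$. (If $n=1$, then $Q$ is a point and $E$ is empty.)

Let $u\in Q\setminus E$ and suppose that $\psi(u,0)$ is a density point of $K$. Take an open ball $U\subset Q\times\R$ centred at $(u,0)$ on which $a\neq0$. The images under $\psi$ of the half-balls $U\cap\{s>0\}$ and $U\cap\{s<0\}$ are connected and miss $\partial K$. Both meet $K$, because $(u,0)$ is a density point of $\psi^{-1}(K)$ by (A3). Hence both lie in $K$. As $K$ is closed, it contains the open set $\psi(U)$, so $\psi(u,0)$ is not a cusp.

The states that reach a cusp on this graph thus lie in the image of the null set $[0,T]\times E\subset\R^n$ under the locally Lipschitz map $(t,u)\mapsto\phi_{-t}(u,\gamma(u))$. This image is null by (A1).
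\end{proof}

\subsection{Convergence of worst-case inner approximations}

The first assertion below is~\cite[Theorem~1]{KTO}. The second specifies datasets for which it holds.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:data} and~\ref{asm:sets}, there are datasets $D_N$ of $N$ samples, $N\geq1$, such that
\begin{subequations}
\begin{align}
&X_0^\star(D_N)\subset X_0(f)\quad\forall N\geq1,\label{eq:inclusion}\\
&\vol\big(X_0(f)\setminus X_0^\star(D_N)\big)\underset{N\to\infty}{\longrightarrow}0.\label{eq:limit}
\end{align}
\end{subequations}
Every sequence of datasets with $h(D_N)\to0$ has these two properties.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
The result of~\cite{KHJ} on which~\cite{KTO} relies is stated for polynomial dynamics and open admissible and target sets, so that touching the boundary counts as failure. Theorem~\ref{thm:main} concerns Lipschitz dynamics and closed sets, where touching is allowed. In the present proof, Lemma~\ref{lem:tube} replaces the whole construction of certificates. Density points serve only to show that the touching trajectories are negligible, a step that is left implicit in~\cite{KTO}.
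\end{remark}

\section{Conclusion}

Under Assumptions~\ref{asm:data} and~\ref{asm:sets}, the worst-case FH-RoA converges for two reasons: trajectories compatible with dense data stay near the true one, and almost every successful true trajectory has a positive margin. Neither fact depends on how the region is computed. The convergence of the semidefinite programs that~\cite{KTO} uses for this computation is a separate matter, which is not part of Theorem~\ref{thm:main} and is not treated here. A rate in~\eqref{eq:limit} would follow from a bound on the volume of the states with small margin.

\appendix

\section{Null sets and density points}\label{app:density}

Four standard facts are used. For (A1) and (A2) see~\cite[Chapters~1--2]{EG}, and for (A4) see~\cite{Mit}. Fact (A3) is a local form of~\cite[Proposition~11]{BCRV}, and its proof is included.

\begin{itemize}
\item[(A1)] An $L$-Lipschitz map between subsets of $\R^n$ multiplies volumes by at most $L^n$. In particular, locally Lipschitz maps send null sets to null sets.

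\item[(A2)] Almost every point of a measurable set is a density point of that set (Lebesgue).

\item[(A3)] Let $\Phi$ be a bijection between neighbourhoods of $x$ and $\Phi(x)$ in $\R^n$, with $\Phi$ and $\Phi^{-1}$ both $L$-Lipschitz, which sends points of $A$ into $A'$. If $x$ is a density point of $A$, then $\Phi(x)$ is a density point of $A'$. Indeed, for small $r$,
\[
B(\Phi(x),r)\setminus A'\subset\Phi\big(B(x,Lr)\setminus A\big),
\]
and the right-hand side has volume $o(r^n)$ by (A1).

\item[(A4)] A real analytic function on an open ball either vanishes identically or has a null zero set.
\end{itemize}

\section{Convergence of the worst-case region of attraction}\label{app:proof}

We now deduce Theorem~\ref{thm:main} from the two lemmas.

\medskip
\begin{proof}
Inclusion~\eqref{eq:inclusion} holds for every dataset $D$, because $t\mapsto\phi_t(x_0)$ is a $D$-trajectory. Since $X$ is compact, sampling at the first $N$ terms of a dense sequence in $X$ gives $h(D_N)\to0$. It remains to show that $h(D_N)\to0$ implies~\eqref{eq:limit}.

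Define the margin of $x_0\in X_0(f)$ as the continuous function
\[
m(x_0)\triangleq\min\Big\{\min_{t\in[0,T]}\dist(\phi_t(x_0),X^c),\ \dist(\phi_T(x_0),X_T^c)\Big\}.
\]
If $m(x_0)>C\,h(D_N)$, then by Lemma~\ref{lem:tube} every $D_N$-trajectory from $x_0$ stays in $X$ and ends in $X_T$. Hence
\[
X_0(f)\setminus X_0^\star(D_N)\subset\{x_0\in X_0(f)\mid m(x_0)\leq C\,h(D_N)\}.
\]
As $X_0(f)$ has finite volume, the volume of the right-hand side tends to that of $\{x_0\in X_0(f)\mid m(x_0)=0\}$. We show that this set is null.

By (A2) and Lemma~\ref{lem:cusp}, almost every $x_0\in X_0(f)$ is a density point of $X_0(f)$ whose trajectory meets no cusp of $X$ or $X_T$ during $[0,T]$. Fix such a point. For each $t\in[0,T]$, the bi-Lipschitz map $\phi_t$ sends $X_0(f)$ into $X$, so $\phi_t(x_0)$ is a density point of $X$ by (A3). It is not a cusp, so it is interior to $X$. In the same way, $\phi_T(x_0)$ is interior to $X_T$. Compactness of $[0,T]$ now gives $m(x_0)>0$.
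\end{proof}

\begin{remark}
The best-case statement noted in~\cite[Appendix~B]{KTO} follows from Lemma~\ref{lem:tube} alone. Let $X_0(D)\supset X_0(f)$ be the set of states from which \emph{some} $D$-trajectory stays in $X$ and ends in $X_T$. With $\varepsilon=C\,h(D)$, the lemma gives
\[
X_0(D)\subset\{x_0\in X\mid \dist(\phi_t(x_0),X)\leq\varepsilon\ \ \forall t\in[0,T],\quad \dist(\phi_T(x_0),X_T)\leq\varepsilon\}.
\]
These compact sets decrease to $X_0(f)$ as $\varepsilon\downarrow0$. Therefore $\vol(X_0(D_N)\setminus X_0(f))\to0$ whenever $h(D_N)\to0$.
\end{remark}

\end{document}
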